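\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ncgmf}{\textsc{nc-gmf}}
\newcommand{\ftp}{\textsc{ftp}}
\newcommand{\RBF}{\textsc{rbf}}
\newcommand{\MRBF}{\textsc{mrbf}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\title{Short Proofs of the Critical Instant and of the Constrained-Deadline FTP Test for the Non-Cyclic Generalized Multiframe Task Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper concerns Fixed Task Priority (\ftp) scheduling of the Non-Cyclic Generalized Multiframe (\ncgmf) tasks of Moyo et al.~\cite{moyo}. Berten and Goossens~\cite{BG} carried the critical instant of Liu and Layland~\cite{LL} over to this model (their Theorem~5). They combined it with the response time analysis of Tindell et al.~\cite{tindell} to obtain a sufficient schedulability test (their Theorem~8). For the wider class of digraph tasks, Stigge and Yi later gave an exact test~\cite{SY}, and Guan et al.\@ showed that the analysis by request bound functions has speedup factor~2~\cite{guan}.

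A task set consists of tasks $\tau_1,\dots,\tau_M$. Task $\tau_i$ has $N_i$ \emph{configurations} $(C_i^k,D_i^k,T_i^k)$, $1\le k\le N_i$, whose entries are positive reals. It releases an infinite sequence of jobs, the first one no earlier than an offset $O_i$, and each job may take any configuration. A job released at time $r$ in configuration $k$ needs $C_i^k$ units of execution and has deadline $r+D_i^k$. The next job of $\tau_i$ is released at $r+T_i^k$ or later. A \emph{scenario} fixes the release times and configurations of all the jobs. Deadlines are \emph{constrained} if $D_i^k\le T_i^k$ for all $i$ and $k$.

There is one preemptive processor, which always executes the pending (released and unfinished) job of highest priority. Task $\tau_j$ has priority over $\tau_i$ when $j<i$, and the jobs of one task are served in order of release. The \emph{response time} of a job is the time from its release to its completion, and is infinite if the job never completes. The task set is \emph{schedulable} if no deadline is missed in any scenario.

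\medskip
\noindent\textbf{This research.} We derive both theorems of~\cite{BG}, independently of each other and without using any outside result, from one elementary property of completion times.
(i)~We prove the critical instant theorem for arbitrary deadlines. The worst job of the synchronous scenario can be taken to be the first one when jobs of the task do not overlap.
(ii)~We prove the test for constrained deadlines, and more generally whenever the computed bounds exceed neither the deadlines nor the minimum separations. No such hypothesis is written in~\cite{BG}, but the test is false without one (Section~\ref{sec:hyp}).
The main simplification is that the earlier jobs of the task under analysis are dealt with by \emph{adding up} the inequalities of the test. We therefore need no induction on jobs, no first missed deadline and no job-by-job study of a busy window. Section~\ref{sec:compare} says which ingredients are classical.

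\section{Critical Instant}

We first express the fact that a job completes in time as a condition on releases alone.

\begin{definition}
Let $J$ be a job of $\tau_i$ in a given scenario. The \emph{rivals} of $J$ are the jobs of $\tau_1,\dots,\tau_{i-1}$ and the jobs of $\tau_i$ released before $J$. We write $W(x,y)$ for the total execution requirement of the rivals released in $[x,y)$. An instant is \emph{free} if no rival is pending at that instant.
\end{definition}

The processor executes a rival exactly at the instants that are not free. Between its release and its completion, $J$ executes at every free instant.

\begin{property}\label{prop:key}
A job $J$ with release time $r$ and execution requirement $C$ completes by time $d$ if and only if, for every $x\le r$, there is a $y\in(x,d]$ such that
\begin{equation}\label{eq:room}
C+W(x,y)\le y-x .
\end{equation}
\end{property}

\begin{proof}
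\emph{If.} For $x\le r$, let $F(x)$ be the amount of free time in $[x,d)$. We need $F(r)\ge C$. When $x$ is free, any rival executed in $[x,y)$ was released in $[x,y)$, so
\[
F(x)\ge y-x-W(x,y)\ge C .
\]
The remaining instants $x\le r$ form finitely many intervals, each immediately preceded by free instants (all instants before the first release are free). Since $F$ is continuous, and constant on each of these intervals, $F\ge C$ there too.

\emph{Only if.} Let $y$ be the completion time of $J$. As $J$ executes just before $y$, every rival released before $y$ is complete at $y$. So $J$ and the rivals released in $[x,y)$ are executed entirely within $[x,y)$, which gives~\eqref{eq:room}.
\end{proof}

Notice that $y$ may depend on $x$, and may even precede $r$.

\begin{definition}
A scenario is \emph{synchronous and dense} if all tasks release their first job at the same instant and every later job as early as the minimum separation allows.
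\end{definition}

Response times in such a scenario do not depend on its starting instant. We may thus start it wherever is convenient in a proof, and at $\max_j O_j$ to respect the offsets.

\begin{theorem}\label{thm:crit}
Let deadlines be arbitrary, and let $J$ be a job of $\tau_i$ in any scenario. In some synchronous and dense scenario, a job of $\tau_i$ with the same configuration has a response time at least that of $J$. If no earlier job of $\tau_i$ is pending when $J$ is released, this job can be taken to be the first job of $\tau_i$.
\end{theorem}

\begin{proof}
Let $J$ have release time $r$ and requirement $C$. For $x\le r$, discard the jobs released before $x$. Release the others synchronously and densely from time $x$, keeping their configurations and their order within each task. Call this scenario $\mathcal S_x$, and let $J_x$ be the copy of $J$ in it. Up to translation there are finitely many $\mathcal S_x$, so the response times of the $J_x$ have a maximum $\rho$. We show that $J$ completes by $r+\rho$, for which we may assume $\rho<\infty$.

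No job is released later in $\mathcal S_x$ than in the given scenario. Hence $J_x$ completes by $r+\rho$, and $W(x,y)\le W_x(x,y)$ for all $y>x$, where $W_x$ counts the rivals of $J_x$. Property~\ref{prop:key}, applied to $J_x$, provides a $y\in(x,r+\rho]$ with
\[
C+W(x,y)\le C+W_x(x,y)\le y-x .
\]
This holds for every $x\le r$, so $J$ completes by $r+\rho$, again by Property~\ref{prop:key}.

For the last claim, begin by deleting the earlier jobs of $\tau_i$. They are complete at $r$ and never delay $\tau_1,\dots,\tau_{i-1}$, so the execution of $J$ is unchanged. Each $J_x$ is then the first job of $\tau_i$.
\end{proof}

Consequently the supremum of the response times of $\tau_i$ is the same over all scenarios as over the synchronous and dense ones. When it is attained, it is attained in one of the latter. This is Theorem~5 of~\cite{BG}.

\section{Schedulability Test}

This section uses only the ``if'' part of Property~\ref{prop:key}. It does not rely on Theorem~\ref{thm:crit}.

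\subsection{Request Bound Functions}

\begin{definition}[From \cite{BG}]
For a sequence $\sigma=(\ell_1,\ell_2,\dots)$ of configurations of $\tau_j$ and for $t>0$, let $\alpha$ be the least integer with $T_j^{\ell_1}+\dots+T_j^{\ell_\alpha}\ge t$. The \emph{Request Bound Function} of $\sigma$ and the \emph{Maximum Request Bound Function} of $\tau_j$ are
\[
\RBF_\sigma(t)=C_j^{\ell_1}+\dots+C_j^{\ell_\alpha},
\qquad
\MRBF_j(t)=\max_\sigma \RBF_\sigma(t).
\]
\end{definition}

\begin{property}\label{prop:window}
The jobs that $\tau_j$ releases in any interval $[x,x+t)$ require at most $\MRBF_j(t)$ units of execution in total.
\end{property}

\begin{proof}
If there are $n\ge1$ such jobs, with configurations $\ell_1,\dots,\ell_n$, then $T_j^{\ell_1}+\dots+T_j^{\ell_{n-1}}<t$. So $\alpha\ge n$ for any $\sigma$ that begins with $\ell_1,\dots,\ell_n$.
\end{proof}

\subsection{The Test}

\begin{theorem}\label{thm:test}
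Fix a task $\tau_i$. Suppose that for each $k\in\{1,\dots,N_i\}$ there is a number $t_k\in(0,T_i^k]$ such that
\begin{equation}\label{eq:test}
C_i^k+\sum_{j<i}\MRBF_j(t_k)\le t_k .
\end{equation}
Then, in every scenario, every job of $\tau_i$ in configuration $k$ has response time at most $t_k$.

In particular, an \ncgmf{} task set with constrained deadlines is \ftp{} schedulable whenever, for all $i$ and $k$, the equation $t=C_i^k+\sum_{j<i}\MRBF_j(t)$ has its least positive solution in $(0,D_i^k]$.
\end{theorem}

\begin{proof}
Let $J$ be a job of $\tau_i$ released at $r$ in configuration $k$, and let $x\le r$. Let $k_1,\dots,k_q$ be the configurations of the jobs that $\tau_i$ releases in $[x,r]$. The last of these jobs is $J$, so $k_q=k$. Put
\[
y=x+t_{k_1}+\dots+t_{k_q}.
\]
The minimum separations give $r-x\ge\sum_{m<q}T_i^{k_m}\ge\sum_{m<q}t_{k_m}$, hence $y\le r+t_k$.

The rivals of $J$ that $\tau_i$ releases in $[x,y)$ are among the first $q-1$ of these jobs. For the other rivals, cut $[x,y)$ into consecutive intervals of lengths $t_{k_1},\dots,t_{k_q}$ and apply Property~\ref{prop:window} to each. With~\eqref{eq:test}, we obtain
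\begin{equation}\label{eq:sum}
C_i^k+W(x,y)\le\sum_{m=1}^q\Bigl(C_i^{k_m}+\sum_{j<i}\MRBF_j(t_{k_m})\Bigr)\le\sum_{m=1}^q t_{k_m}=y-x .
\end{equation}
By Property~\ref{prop:key}, $J$ completes by $r+t_k$.

For the second statement, take $t_k$ to be the least positive solution, so that $t_k\le D_i^k\le T_i^k$.
\end{proof}

The same proof covers jobs that execute for less than their stated requirement, since this only lowers the left-hand side of~\eqref{eq:room}.

\subsection{The Hypothesis on Deadlines}\label{sec:hyp}

The condition $t_k\le T_i^k$ cannot be dropped. Take two tasks with one configuration each, $(C,D,T)=(3,6,6)$ for $\tau_1$ and $(2,5,4)$ for $\tau_2$. The equations are $t=3$ and $t=2+3\lceil t/6\rceil$. Their least positive solutions, $3$ and $5$, are within the deadlines. In the synchronous and dense scenario, however, $\tau_1$ occupies $[0,3)$ and $[6,9)$, and the first job of $\tau_2$ occupies $[3,5)$. The second job of $\tau_2$, released at $4$, executes in $[5,6)$ and $[9,10)$, and misses its deadline at $9$.

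Theorem~8 of~\cite{BG} therefore fails for arbitrary deadlines, and we read it as a statement about constrained ones. In the same example the second job of $\tau_2$ has a larger response time than the first. So the last claim of Theorem~\ref{thm:crit} also needs its hypothesis.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The argument of~\cite{BG}, credited there to lecture slides with thanks to Funk and Anderson, shifts releases to the left one task at a time. It has to check that a shift neither reduces the response time nor destroys the preceding idle instant, and it then takes the response time equation from~\cite{tindell}. In Theorem~\ref{thm:crit} the shifts are replaced by the inequality $W\le W_x$. Theorem~\ref{thm:test} compares no two schedules at all.

The shortest alternative that we know is the busy-window argument~\cite{lehoczky,tindell}, formalized in general form by Bozhko and Brandenburg~\cite{BB}. It has two stages. The first goes back to the last idle instant, so that no work is carried into the window. The second accounts for the other jobs of $\tau_i$ in the window. It either rules them out, typically by induction or by choosing a first missed deadline, or it examines every position that $J$ can have in the window. Our proof of the test needs neither, because the sum~\eqref{eq:sum} is valid for every $x$ and every $q$, whatever the schedule does.

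We claim no new principle for the first stage. The continuity step in Property~\ref{prop:key} does the work of the last idle instant, and counting the time left by higher priorities is the residual service of network calculus~\cite{LBT}. The closest statement that we know is Lemma~3 of Fischer, Hanen and Hanz\'alek~\cite{FHH}, for finite job sets in integer time. It identifies the completion time with the least $y>r$ that satisfies~\eqref{eq:room} for all $x\le r$ at once, and our ``only if'' argument is the same as theirs. Property~\ref{prop:key} lets each $x$ have its own $y$, which is what both of our applications require. Cutting an interval into pieces is the usual subadditivity of request bounds. We have not seen it used in place of the second stage.

\section{Open Questions and Conclusion}

For \ncgmf{} tasks, the critical instant theorem and the constrained-deadline \ftp{} test both come down to exhibiting, for each $x$, one $y$ that satisfies~\eqref{eq:room}. For the former, $y$ is a completion time in a synchronous and dense scenario. For the latter, $y-x$ is a sum of solutions of the test.

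One question remains when some $t_k$ exceeds $T_i^k$. Inequality~\eqref{eq:sum} still holds, but $y-r$ can then grow with $q$. It would be interesting to find an equally explicit choice of $y$ that gives a useful test in that case.

\end{document}
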